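\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}

\begin{document}
\title{A Short Analysis of Disagreement-based\\ Online Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the label complexity of online active learning under Tsybakov noise with parameter $\alpha$. Huang, Salgia, and Zhao showed that, for a hypothesis space of VC dimension $d$ and a horizon $T$, their OLA algorithm has regret at most $1/2$ and makes $O(dT^{\frac{2-2\alpha}{2-\alpha}}\log^2T)$ queries in expectation. We give a short proof of this theorem, for the same algorithm under the same assumptions, with an absolute constant. The regret bound follows by conditioning on the queried instances. The label complexity follows from one scalar recursion for the expected size of the region of disagreement. Sauer's lemma is the only result we import from learning theory. For $\alpha<1$, the same recursion improves $\log^2T$ to $\log T\log\log T$ and removes the condition on the tuning parameter. We also give a short proof of the accompanying lower bound.
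\end{abstract}

\section{Introduction}

A learner watches a stream $X_1,X_2,\dots$ of i.i.d.\ instances, each carrying a hidden and noisy binary label. On seeing an instance, it must either pay for the label or predict it without feedback. Over $T$ rounds, it should make hardly more mistakes than the Bayes classifier $h^*$, which is known to lie in a hypothesis space $\cH$. The question is how many labels this takes.

Huang, Salgia, and Zhao~\cite{HSZ} answered this question up to logarithmic factors with an algorithm called OLA. This paper gives a simpler proof of their main theorem, the regret and label complexity guarantee for OLA.

\subsection{Previous Work on Active Learning}

\paragraph{Offline Active Learning}
Disagreement-based learning goes back to Cohn, Atlas, and Ladner~\cite{CAL}. The learner keeps a version space of plausible hypotheses and queries only in its region of disagreement (RoD). The $A^2$ algorithm~\cite{BBL} made this idea tolerant to noise. Dasgupta, Hsu, and Monteleoni~\cite{DHM} derived a data-dependent elimination threshold from the normalized Vapnik--Chervonenkis (VC) inequality, and the threshold of OLA has the same form.

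The standard analysis of such algorithms is due to Hanneke~\cite{H07,H11}; see also~\cite{Hsu,H14}. One works on an event where uniform deviation bounds hold in all rounds. On that event, hypotheses far from $h^*$ are eliminated, and the disagreement coefficient shows that the RoD keeps halving until it reaches a size set by the noise.

\paragraph{Online Active Learning}
Yang~\cite{Yang} bounded the mistakes and queries of a disagreement-based learner on a stream, using local Rademacher complexities. Gelbhart and El-Yaniv~\cite{GE} studied learners that, with high probability, agree with the best hypothesis whenever they predict. Their analysis rests on the normalized VC inequality. Sekhari et al.~\cite{SSSW} later obtained regret and query bounds in a different model, where the learner is given a class containing the regression function. The closest work to ours is~\cite{HSZ} itself, and we know of no other analysis of OLA.

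\subsection{Main Results}

We prove Theorems 2 and 3 of~\cite{HSZ}, keeping their numbers. The regret of OLA is at most $1/2$, and its label complexity is at most
\[
12\,m\,d\,T^{\frac{2-2\alpha}{2-\alpha}}(\log T+1)^2
\]
for every $\alpha\in(0,1]$. The algorithm, its threshold, and the condition on its tuning parameter $m$ are unchanged.

\paragraph{Analysis Techniques}
The proof in~\cite{HSZ} has three parts. It first applies the normalized VC inequality to a class indexed by pairs of hypotheses. It then splits the run at the random time when the RoD falls below a critical size, and proves a contraction before that time. Finally, it counts queries through an exponential supermartingale and optional stopping. The shortest route we can assemble from the literature replaces the third part by Hanneke's halving argument and keeps the first two. Our proof needs none of the three, because of two observations.

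First, \emph{the survival of $h^*$ is a statement about the labels alone}. The Bayes classifier is optimal at every point, so it stays optimal once the queried instances are fixed. The competitors are then finite in number. The lead of each over $h^*$ is a sum of independent signs with nonpositive means, one for each instance where the two differ. The square root in the threshold is just the scale of such a sum. No empirical variance has to be compared with a true one, which was the job of the normalized VC inequality.

Second, \emph{the shrinking of the RoD is needed only on average}. The size of the RoD is bounded by a concave function of the largest surviving excess error. A first-moment bound on that error and Jensen's inequality therefore give, for the rescaled expected size $v_k$ of the RoD in epoch $k$,
\[
v_{k+1}\le(qv_k)^\alpha
\]
with a constant $q<1$. This inequality between numbers holds in every epoch, whether the RoD is large or small, so there are no stages to separate.

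The individual tools are classical. We use Hoeffding's exponential bound~\cite{Hoeffding}, symmetrization~\cite{VC}, and the maximal inequality for a finite class~\cite{DL}, and we prove the instances we need. Passing from excess error to the size of the RoD is Hanneke's idea~\cite{H07,H11}. Conditioning on the instances to exploit the label noise is familiar in passive learning; see, for example,~\cite{ZH}. Our contribution is the reduction of the analysis of OLA to the two observations above.

\paragraph{Performance Comparison}
The shorter proof gives somewhat more. The constant in the label complexity is absolute, whereas the one obtained in~\cite{HSZ} diverges as $m$ approaches its lower limit. The regret is $O(T^{-2})$. For fixed $\alpha<1$, one factor $\log T$ becomes $\log\log T$, and any $m\ge1$ may be used. For completeness we also reprove the lower bound of~\cite{HSZ} for Tsybakov noise. We do not treat its additional results for Massart noise, namely a logarithmic lower bound and the variant RW-OLA.

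\section{Problem Formulation}

\subsection{Instances and Hypotheses}

The examples $(X_t,Y_t)\in\cX\times\{0,1\}$ are i.i.d.\ with law $\PP$. We write $\phi(A)=\PP(X\in A)$ and $\eta(x)=\PP(Y=1\mid X=x)$. The space $\cH$ consists of classifiers $h:\cX\to\{0,1\}$ and has VC dimension $d\ge1$. For $\cG\subseteq\cH$, let $\mathcal S(\cG,n)$ be the largest number of ways in which $\cG$ labels a list of $n$ instances. Sauer's lemma~\cite{Sauer} states that
\begin{equation}\label{eq:sauer}
\mathcal S(\cG,n)\le\sum_{i=0}^d\binom ni\le(n+1)^d .
\end{equation}
Logarithms are natural. As usual, we assume that the sets and suprema below are measurable.

\subsection{Error Rate, Disagreement, and Bayes Classifier}

We assume that $\cH$ contains a Bayes classifier $h^*$, meaning that
\begin{equation}\label{eq:bayes}
\PP(Y\ne h^*(x)\mid X=x)\le\tfrac12\qquad\text{for all }x .
\end{equation}
The excess error of $h$ and its disagreement with $h^*$ are
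\[
\cE(h)=\PP(h(X)\ne Y)-\PP(h^*(X)\ne Y),\qquad \rho(h,h^*)=\phi(\{h\ne h^*\}).
\]
The RoD $\cD(\cG)$ is the set of instances on which two members of $\cG$ differ. With $B(h^*,r)=\{h\in\cH:\rho(h,h^*)<r\}$, the disagreement coefficient, assumed finite, is
\[
\theta=\sup_{r>0}\frac{\phi(\cD(B(h^*,r)))}{r}.
\]

\subsection{Noise Condition}

The Tsybakov condition~\cite{Tsybakov} with parameters $\alpha\in(0,1]$ and $c_0$ requires that
\begin{equation}\label{eq:tsy}
\rho(h,h^*)\le c_0\,\cE(h)^\alpha
\end{equation}
for every classifier $h$. The upper bounds use it only for $h\in\cH$. A nonempty $\cG\subseteq\cH$ lies in $B(h^*,r)$ for every $r>c_0\sup_{h\in\cG}\cE(h)^\alpha$, and hence
\begin{equation}\label{eq:geom}
\phi(\cD(\cG))\le\theta c_0\Big(\sup_{h\in\cG}\cE(h)\Big)^\alpha .
\end{equation}
Throughout we write
\begin{equation}\label{eq:kappa}
\kappa=\frac{2-2\alpha}{2-\alpha},\qquad\text{so that}\qquad 1-\kappa=\alpha\Big(1-\frac\kappa2\Big).
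\end{equation}

\subsection{Learning Policies and Performance Measure}

At time $t$, a policy uses $X_t$ and its past observations either to query $Y_t$ or to output a prediction $\lambda_t$. Fix a horizon $T\ge2$. Let $Q(T)$ count the queries up to time $T$, and let
\[
R(T)=\sum_{t\le T:\ \text{no query at }t}\big(\1[\lambda_t\ne Y_t]-\1[h^*(X_t)\ne Y_t]\big).
\]
The label complexity is $\E[Q(T)]$ and the regret is $\E[R(T)]$.

\section{The Online Active Learning Algorithm}

\subsection{The Basic Structure}

We recall OLA from~\cite{HSZ}. It takes a positive integer $m$ and works in epochs of
\[
M=\lceil mdT^\kappa\log T\rceil
\]
queries, starting from $\cH_1=\cH$ and $\cD_1=\cX$. During epoch $k$ it queries each instance that falls in $\cD_k$. Any other instance receives the label on which all of $\cH_k$ agrees.

Let $\cZ_k$ be the list of the $M$ examples queried in epoch $k$. Let $\epsilon_{\cZ_k}(h)$ be the fraction of them that $h$ misclassifies, and let $h_k^*$ minimize this fraction over $\cH_k$. The epoch closes with the update
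\begin{equation}\label{eq:update}
\cH_{k+1}=\{h\in\cH_k:\epsilon_{\cZ_k}(h)-\epsilon_{\cZ_k}(h_k^*)<\Delta_k(h)\},\qquad \cD_{k+1}=\cD(\cH_{k+1}).
\end{equation}

\subsection{The Threshold}

Let $\epsilon_{\cZ_k}(h,g)$ be the fraction of $\cZ_k$ on which $h$ is wrong and $g$ is right, and let $S_k=\mathcal S(\cH_k,2M)$. The threshold is
\begin{align}
\Delta_k(h)&=\beta_k^2+\beta_k\Big(\sqrt{\epsilon_{\cZ_k}(h,h_k^*)}+\sqrt{\epsilon_{\cZ_k}(h_k^*,h)}\Big),\label{eq:thr}\\
\beta_k&=\sqrt{\tfrac4M\log(16T^2S_k^2)}=\sqrt{\tfrac8M\log(4TS_k)}.\label{eq:beta}
\end{align}
The sets $\cH_k$ and $\cD_k$ decrease with $k$, and $\cH_{k+1}$ is nonempty because it contains $h_k^*$.

\section{Analysis of Regret and Label Complexity}

For the analysis, let OLA run past time $T$ with the same parameters, and put $\phi_k=\phi(\cD_k)$. If $\phi_k>0$, then epoch $k$ ends almost surely and, given the earlier epochs, $\cZ_k$ is an i.i.d.\ sample from $\PP(\,\cdot\mid X\in\cD_k)$. If $\phi_k=0$, there are almost surely no further queries, and we set $\cH_j=\cH_k$ and $\cD_j=\cD_k$ for $j>k$. We write $\Pr_k$ and $\E_k$ for probability and expectation given the epochs before $k$.

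Both guarantees come from the following description of one epoch, which is proved in Appendix~A.

\begin{theorem}\label{thm:epoch}
On the event $h^*\in\cH_k$,
\[
\text{\rm(a)}\quad {\Pr}_k(h^*\notin\cH_{k+1})\le(4T)^{-4},\qquad\quad
\text{\rm(b)}\quad \E_k\Big[\sup_{h\in\cH_{k+1}}\cE(h)\Big]\le\tfrac52\,\beta_k\phi_k .
\]
\end{theorem}

Summing (a) over the first $K$ epochs gives
\begin{equation}\label{eq:survive}
\Pr(h^*\notin\cH_{K+1})\le K(4T)^{-4}.
\end{equation}

\subsection{Regret}

\begin{theorem}\label{thm:regret}
For every $m\ge1$, OLA satisfies $\E[R(T)]\le\frac1{256T^2}\le\frac12$.
\end{theorem}

\begin{proof}
At most $T$ epochs meet the horizon. If $h^*\in\cH_{T+1}$, every prediction therefore equals $h^*(X_t)$, and $R(T)=0$. Since always $R(T)\le T$, the claim follows from~\eqref{eq:survive} with $K=T$.
\end{proof}

\subsection{Label Complexity}

\begin{theorem}\label{thm:label}
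If $m>324(\theta c_0)^{2/\alpha}$, then OLA satisfies
\[
\E[Q(T)]\le12\,m\,d\,T^{\frac{2-2\alpha}{2-\alpha}}(\log T+1)^2 .
\]
\end{theorem}

The proof is in Appendix~B. The first $K$ epochs cost at most $KM$ labels, and the rest of the run costs at most $T\,\E[\phi_{K+1}]$ on average. Theorem~\ref{thm:epoch}(b) and~\eqref{eq:geom} give the recursion that bounds the second term.

\subsection{Order Optimality}

Put $w(x)=|2\eta(x)-1|$. For $h\in\cH$, let $\PP_h$ be the law with marginal $\phi$ under which $Y=h(x)$ with probability $(1+w(x))/2$ given $X=x$. Thus $\PP_{h^*}=\PP$, and $h$ is a Bayes classifier for $\PP_h$. Condition~\eqref{eq:tsy} says that $\phi(A)\le c_0(\int_Aw\,d\phi)^\alpha$ for all measurable $A$, so it holds for every $\PP_h$ with the same parameters.

We make explicit two conventions used in the proof of~\cite[Theorem 4]{HSZ}. First, the policy does not know $h^*$. We say that it has \emph{bounded regret} if its regret is at most a constant $B$ for every $T$ and under every $\PP_h$. OLA has this property by Theorem~\ref{thm:regret}. Second, $\cH$ has \emph{alternatives at all small scales}: there is $a>0$ such that, for every small enough $r>0$, some $h\in\cH$ satisfies $ar\le\rho(h,h^*)\le r$. Threshold classifiers under the uniform distribution on $[0,1]$ are an example.

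\begin{theorem}\label{thm:lower}
Let~\eqref{eq:tsy} hold with $\alpha\in(0,1)$, and let $\cH$ have alternatives at all small scales. Suppose that $w(x)\le c_2\,r_0(x)^{\frac1\alpha-1}$ for a constant $c_2>0$ and all $x$, where $r_0(x)=\inf\{\rho(h,h^*):h\in\cH,\ h(x)\ne h^*(x)\}$. Then every policy with bounded regret has $\E[Q(T)]=\Omega(T^{\frac{2-2\alpha}{2-\alpha}})$ under $\PP$.
\end{theorem}

As in~\cite{CN,HSZ}, the proof compares two distributions. It is given in Appendix~C and is not needed for the upper bounds.

\section{Extensions and Discussions}

The condition on $m$ in Theorem~\ref{thm:label} involves $\theta$ and $c_0$, which the learner may not know. For $\alpha<1$ it can be dropped, because the exponent $\alpha$ alone drives the recursion toward its fixed point.

\begin{corollary}
Let $\alpha<1$, let $m\ge1$ be arbitrary, and put $q=10(\theta c_0)^{1/\alpha}/\sqrt m$. Whenever $T\ge12M$, and hence for all large $T$,
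\[
\E[Q(T)]\le2M\left\lceil\frac{\log\log T}{\log(1/\alpha)}\right\rceil+e\max\{1,q\}^{\frac\alpha{1-\alpha}}\,T^\kappa .
\]
For fixed $\alpha,m,\theta,c_0$, this is $O(dT^\kappa\log T\log\log T)$.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:master} in Appendix~B holds for every $m$. Apply it with $K=\lceil\log\log T/\log(1/\alpha)\rceil$, for which $T^{\alpha^K}\le e$, and use $\alpha+\dots+\alpha^K\le\alpha/(1-\alpha)$.
\end{proof}

A similar doubly exponential convergence explains why $O(\log\log T)$ batches suffice in stochastic bandit problems~\cite{PRCS}.

\section{Conclusion}

The guarantee for OLA rests on a tail bound for sums of signs, which keeps $h^*$ in the version space, and on a first-moment bound, which shrinks the RoD. For $\alpha<1$, the resulting upper bound exceeds the lower bound, as a function of $T$, by a factor $\log T\log\log T$. We have not determined how much of this factor is necessary.

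\section*{Appendix A: Proof of Theorem~\ref{thm:epoch}}

If $\phi_k=0$, then $\cH_{k+1}=\cH_k$ and all its members equal $h^*$ almost everywhere, so both claims hold. Let $\phi_k>0$. Condition on the earlier epochs, and write $\beta=\beta_k$, $S=S_k$, and $\cZ=\cZ_k=((x_i,y_i))_{i\le M}$.

Both parts use one estimate. If $\sigma_1,\dots,\sigma_M\in\{-1,1\}$ are independent and the reals $a_i$ satisfy $a_i\E[\sigma_i]\le0$, then
\begin{equation}\label{eq:mgf}
\E\Big[e^{\sum_ia_i\sigma_i}\Big]=\prod_i\big(\cosh a_i+\E[\sigma_i]\sinh a_i\big)\le\prod_i\cosh a_i\le e^{\frac12\sum_ia_i^2}.
\end{equation}

\emph{Part (a).} Fix $x_1,\dots,x_M$. Let $\sigma_i=1$ if $y_i\ne h^*(x_i)$, and $\sigma_i=-1$ otherwise. These signs are independent, and $\E[\sigma_i]\le0$ by~\eqref{eq:bayes}. As $h$ ranges over $\cH_k$, the set $I_h=\{i:h(x_i)\ne h^*(x_i)\}$ ranges over a fixed family of at most $S$ sets.

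Suppose that $h^*$ is eliminated. Put $I=I_{h_k^*}$, $p_+=\epsilon_\cZ(h^*,h_k^*)$, and $p_-=\epsilon_\cZ(h_k^*,h^*)$. The set $I$ carries $Mp_+$ positive and $Mp_-$ negative signs. By~\eqref{eq:update} and~\eqref{eq:thr}, $p_+-p_->\beta\sqrt{p_++p_-}$, that is,
\[
\sum_{i\in I}\sigma_i>\beta\sqrt{M|I|}.
\]
This is impossible for empty $I$. For a fixed nonempty $I$ it has probability at most $e^{-M\beta^2/2}$, by Markov's inequality and~\eqref{eq:mgf} with $a_i=\beta\sqrt{M/|I|}\,\1[i\in I]$. A union bound over the family and~\eqref{eq:beta} show that $h^*$ is eliminated with probability at most $S(4TS)^{-4}\le(4T)^{-4}$.

\emph{Part (b).} Let $\epsilon(h)=\PP(h(X)\ne Y\mid X\in\cD_k)$ and $U=\sup_{h\in\cH_k}(\epsilon(h)-\epsilon_\cZ(h))$. Since $h^*\in\cH_k$, and the two fractions in~\eqref{eq:thr} sum to at most $1$, every $h\in\cH_{k+1}$ satisfies
\[
\epsilon_\cZ(h)-\epsilon_\cZ(h^*)\le\epsilon_\cZ(h)-\epsilon_\cZ(h_k^*)\le\min\{1,\beta^2+\sqrt2\beta\}\le2\beta .
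\]
For the last step, use the first entry of the minimum if $\beta\ge\frac12$ and the second otherwise. As $h=h^*$ outside $\cD_k$, it follows that
\[
\cE(h)/\phi_k=\epsilon(h)-\epsilon(h^*)\le U+2\beta+\big(\epsilon_\cZ(h^*)-\epsilon(h^*)\big).
\]
The right side does not depend on $h$, and its last term has mean zero. It remains to show that $\E[U]\le\beta/2$.

Let $((x_i',y_i'))_{i\le M}$ be an independent copy of $\cZ$, and put $b_i(h)=\1[h(x_i')\ne y_i']-\1[h(x_i)\ne y_i]$. Let $\sigma_i$ now be independent fair signs. Averaging over the copy turns $\frac1M\sum_ib_i(h)$ into $\epsilon(h)-\epsilon_\cZ(h)$. Swapping the $i$th examples of the two samples negates $b_i$ and preserves their joint law. Hence
\[
M\,\E[U]\le\E\Big[\max_{h\in\cH_k}\sum_ib_i(h)\Big]=\E\Big[\max_{h\in\cH_k}\sum_i\sigma_ib_i(h)\Big].
\]
Given both samples, there are at most $S$ distinct vectors $b(h)\in[-1,1]^M$. Apply Jensen's inequality, bound the maximum by the sum over these vectors, and use~\eqref{eq:mgf} and~\eqref{eq:beta}:
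\[
e^{\frac\beta2M\E[U]}\le\E\Big[\sum_be^{\frac\beta2\sum_i\sigma_ib_i}\Big]\le Se^{M\beta^2/8}\le e^{M\beta^2/4}.
\]
Thus $\E[U]\le\beta/2$. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:label}}

Since $Q(T)\le T$ and $M\le mdT^\kappa(\log T+1)$, we may assume that $T\ge12M$. Then~\eqref{eq:sauer} gives $4TS_k\le T(12M)^d\le T^{2d}$, so that by~\eqref{eq:beta},
\begin{equation}\label{eq:betabound}
\beta_k\le4/\sqrt{mT^\kappa}\qquad\text{for all }k .
\end{equation}

Let $q=10(\theta c_0)^{1/\alpha}/\sqrt m$ and $u_k=\E\big[\phi_k\1[h^*\in\cH_k]\big]$. Using~\eqref{eq:geom} and the concavity of $s\mapsto s^\alpha$, and then Theorem~\ref{thm:epoch}(b) with~\eqref{eq:betabound}, we get
\[
u_{k+1}\le\theta c_0\Big(\E\Big[\1[h^*\in\cH_k]\sup_{h\in\cH_{k+1}}\cE(h)\Big]\Big)^\alpha\le\big(qT^{-\kappa/2}u_k\big)^\alpha .
\]
By~\eqref{eq:kappa}, the numbers $v_k=T^{1-\kappa}u_k$ therefore satisfy
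\begin{equation}\label{eq:rec}
v_{k+1}\le(qv_k)^\alpha,\qquad v_1\le T .
\end{equation}

Fix an integer $K\ge1$. The first $K$ epochs make at most $KM$ queries. Any later query within the horizon concerns one of the $T$ instances that follow epoch $K$, and that instance must lie in $\cD_{K+1}$. Given the first $K$ epochs, each of these instances does so with probability $\phi_{K+1}$. Hence $\E[Q(T)]\le KM+T\,\E[\phi_{K+1}]$. By~\eqref{eq:survive}, $T\,\E[\phi_{K+1}]\le K+T^\kappa v_{K+1}$. Iterating~\eqref{eq:rec} now yields
\begin{equation}\label{eq:master}
\E[Q(T)]\le2KM+T^\kappa\,q^{\alpha+\alpha^2+\dots+\alpha^K}\,T^{\alpha^K}.
\end{equation}

The hypothesis on $m$ gives $q<10/18<e^{-1/2}$. For $K=\lceil2\log T\rceil$ we then have
\[
q^{\alpha+\dots+\alpha^K}\,T^{\alpha^K}\le(q^KT)^{\alpha^K}\le1,
\]
and so $\E[Q(T)]\le(4\log T+2)M+T^\kappa\le4\,mdT^\kappa(\log T+1)^2$. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:lower}}

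Let $T$ be large and $r=T^{-\alpha/(2-\alpha)}$. Choose $h\in\cH$ with $ar\le\rho(h,h^*)\le r$, and let $A=\{h\ne h^*\}$. Since $r_0\le r$ on $A$, the bound on $w$ and~\eqref{eq:tsy} give
\begin{equation}\label{eq:scales}
w\le\gamma:=c_2T^{-\kappa/2}\le\tfrac12\ \text{ on }A,\qquad T\int_Aw\,d\phi=T\cE(h)\ge(a/c_0)^{1/\alpha}\,T^{\kappa/2}.
\end{equation}
If $\E[Q(T)]\ge1/(8\gamma^2)$ we are done, so assume otherwise.

Consider the record of the learner, consisting of its internal randomness, the instances, and the queried labels. By the chain rule, only queries at points $x\in A$ contribute to the Kullback--Leibler divergence of its law under $\PP$ from its law under $\PP_h$. Each contributes
\[
w(x)\log\frac{1+w(x)}{1-w(x)}\le\frac{2w(x)^2}{1-w(x)}\le4\gamma^2 .
\]
The divergence is thus at most $4\gamma^2\E[Q(T)]\le\frac12$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two laws are within $\frac12$ in total variation.

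Let $\pi_t(\cdot\mid x)$ and $\pi_t'(\cdot\mid x)$ be the laws of the action at time $t$ given $X_t=x$, under $\PP$ and $\PP_h$ respectively. The action is a function of $x$ and of the earlier record, which is independent of $X_t$. These two laws are therefore also within $\frac12$ in total variation. For $x\in A$ the possible actions are to query, to predict $h(x)$, and to predict $h^*(x)$, so
\[
\pi_t(\text{query}\mid x)+\pi_t(h(x)\mid x)+\pi_t'(h^*(x)\mid x)\ge\tfrac12 .
\]
Multiply by $w(x)$, integrate over $A$, and sum over $t\le T$. The first term gives at most $\gamma\,\E[Q(T)]$. Under either distribution, predicting against its Bayes classifier at $x$ adds $w(x)$ to the regret, and the other actions add nothing. The second and third terms thus give at most $B$ each. We obtain
\[
\gamma\,\E[Q(T)]+2B\ge\tfrac12\,T\cE(h),
\]
and~\eqref{eq:scales} yields $\E[Q(T)]=\Omega(T^\kappa)$. \qed

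\end{document}
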